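# A Spectral Min–Max Theorem for Dual Random Projection in Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual random projection learns a metric after replacing every triplet matrix $A$ by $R^\top AR$, where $R$ is one $d\times m$ Gaussian matrix. This sketch is quadratic in $R$, so Gordon's min–max theorem does not apply to it. We prove a counterpart of that theorem in which spectra take the place of norms. The data are deterministic. We assume that they span a matrix space of dimension $k=O(m^2)$, and that their coherence is smaller than $m$ by a polylogarithmic factor. For Lipschitz losses and a fixed normalized regularization parameter, the theorem gives the optimal value of the projected problem, with or without a semidefinite constraint. If the loss is also smooth, it gives every Lipschitz statistic of the recovered metric. For the trace-centered sketch on an incoherent span, $m\sim\sqrt{2k}$ is the exact threshold for bounded recovery error over all convex losses. We also exhibit a convex problem that the theorem covers and on which a dense Gaussian sketch gives a different answer.

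## 1 Introduction

Distance metric learning (DML) fits a $d\times d$ matrix to comparisons between data points. It is used in nearest neighbor classification (Weinberger and Saul, 2009) and in ranking (Chechik et al., 2010). Its main obstacle in high dimension is the number of parameters.

Qian et al. (2015a) proposed *dual random projection* (DuRP) to overcome this obstacle. DuRP projects the points to $m$ dimensions, solves the dual problem there, and rebuilds the metric from the dual variables and the original points. They proved accurate recovery from order $r\log r$ projections for data of rank $r$, and they bounded the dual error for smooth losses. In their experiments projection sometimes improved the metric, and they suggested that it acts as a regularizer.

The projected problem has $m(m+1)/2$ parameters. If the triplet matrices span a space of dimension $k$, a parameter count suggests that the critical number of projections is $\sqrt{2k}$, which can be far below $r$. Is this count correct, and what does DuRP return at that scale? For linear classifiers, such questions are answered by Gordon's min–max theorem. In DML, about $m^2/2$ features are built from only $m$ random vectors. Neither the features nor the projected triplets are independent.

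In this paper we prove a min–max theorem for the form $\langle W,R^\top AR\rangle$. We assume $k=O(m^2)$. The error is $(\mu/m)^{1/12}$ up to logarithms, where $\mu$ is a coherence parameter of the data. The theorem has three consequences.

- For Lipschitz losses and fixed normalized regularization, the value of the projected problem is given by a convex program in $m$ variables. For smooth losses, that program also describes the dual solution.
- If, in addition, the sketch is centered and all candidate metrics have small spectral norm, projection amounts to stronger ridge regularization together with a Gaussian offset.
- On an incoherent span, centered DuRP has bounded relative error for all convex losses once $m$ exceeds $\sqrt{2k}$ by a constant factor. No such bound holds when $m(m+1)/2<k$.

The theorem is not a universality statement. It remains valid where replacing the sketch by a dense Gaussian map gives the wrong value.

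Section 2 reviews earlier work. Section 3 states the results, Section 4 examines their hypotheses on examples, and Section 5 concludes. The proofs of the theorems are in the appendices.

## 2 Related Work

Dual random projection was introduced for linear classification by Zhang et al. (2013). Lacotte and Pilanci (2020) give upper and lower bounds for sketches that act linearly on the features. For DML, Qian et al. (2015b) remove the bias of the sketch by using two independent projections, and Palias and Kabán (2023) bound the error of the compressed metric through an intrinsic dimension. These DML results are upper bounds. For the squared loss, it is known that Gaussian random features increase the effective ridge parameter (Jacot et al., 2020).

Gordon's (1985) comparison becomes two-sided for convex problems (Stojnic, 2013; Thrampoulidis et al., 2015). Ghane et al. (2026) and Bosch (2026) extend it to matrix variables with a fixed number of columns, for forms linear in the Gaussian matrix. Our form is quadratic, and both variables may have any rank. Matrix concentration inequalities (Bandeira et al., 2023, 2025) are close in spirit to the singular value bound in Theorem 4, but they do not address general min–max problems.

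The closest work concerns quadratic measurements of independent random points. Bandeira and Maillard (2023) prove universality for approximate ellipsoid fitting under a spectral norm constraint. Exact fitting thresholds were obtained by Misiakiewicz and Wen (2026), Koehler and Sohn (2026), and de la Cerda et al. (2026). Wen et al. (2025) show that a low dimensional signal can break Gaussian equivalence for quadratic-scale random features. Conditioning on a low-rank part and comparing only the remainder with a Gaussian is an idea found in Misiakiewicz and Wen (2026) and, in a related form, in Wen et al. (2025). We apply it to both variables and across all rank scales. This lets us treat deterministic data and payoffs that are not sums over samples.

We also use the soft-maximum interpolation of Chatterjee (2005) and the Stein kernel comparison of Nourdin et al. (2014). The splitting in Section A.4 is a standard device of real interpolation theory.

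## 3 A Min–Max Theorem for Dual Random Projection

Let $S_d$ be the space of symmetric $d\times d$ matrices. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $|\cdot|$ for the Euclidean norm. The vector $\operatorname{eig}(Y)$ lists the eigenvalues of $Y$ in decreasing order.

Each of $N$ triplets defines a matrix
$$A_t=(x_i^t-x_k^t)(x_i^t-x_k^t)^\top-(x_i^t-x_j^t)(x_i^t-x_j^t)^\top .$$
Let $G_{ab}=\langle A_a,A_b\rangle$ and $k=\operatorname{rank}G\le N$. The unprojected solution is
$$M_*=\arg\min_{M\in S_d}\ \frac\lambda2\|M\|_F^2+\frac1N\sum_t\ell(\langle M,A_t\rangle).$$

### 3.1 The Sketch and Its Surrogate

Let $R=\Gamma/\sqrt m$, where $\Gamma\in\mathbb R^{d\times m}$ has independent standard normal entries. The *centered sketch* is
$$X(A)=R^\top AR-\frac{\operatorname{tr}A}{m}I_m .$$
Put $\widehat A_t=X(A_t)+\theta\frac{\operatorname{tr}A_t}{m}I_m$. The choice $\theta=1$ is the sketch of Qian et al. (2015a), and $\theta=0$ is its centered version. The projected problem is
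$$\Phi=\min_{W\in\mathcal W}\ \frac\lambda2\|W\|_F^2+\frac1N\sum_t\ell(\langle W,\widehat A_t\rangle).\tag{1}$$
Here $\mathcal W\subset S_m$ is closed, convex, contains $0$, and is invariant under orthogonal conjugation. DuRP uses $\mathcal W=S_m$. The positive semidefinite (PSD) cone and nuclear norm balls are also allowed.

Write $A_\alpha=-\frac1N\sum_t\alpha_tA_t$. If $\widehat\alpha$ is a dual solution of (1), the recovered metric is $\widehat M=A_{\widehat\alpha}/\lambda$, and the output is its projection $\Pi_{PSD}(\widehat M)$.

Two objects will replace the sketch:
$$\sigma(A)=\mathbb E\operatorname{eig}(X(A))\in\mathbb R^m,\qquad \xi(s)=\frac1m\sum_{j=1}^m s_j(g_jg_j^\top-I_d),$$
where the $g_j$ are independent $N(0,I_d)$ vectors. The vector $\sigma(A)$ is deterministic and depends only on the spectrum of $A$. For decreasing $s$, the function $A\mapsto\langle s,\sigma(A)\rangle$ is convex and positively homogeneous, because
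$$\langle s,\operatorname{eig}Y\rangle=\max_{\operatorname{eig}W=s}\langle W,Y\rangle .$$

**Definition.** Let $\mu\ge1$. A set $\mathcal E=\{\sum_ta_tB_t:|a|\le1\}\subset S_d$ is *$(k,\mu)$-incoherent* if it lies in the Frobenius unit ball, spans at most $k$ dimensions, and satisfies $\|\sum_tB_t^2\|_2\le\mu$.

Throughout, $K$ is a constant and we assume
$$m\ge6,\qquad k\le Km^2,\qquad \mu\le m,\qquad\text{and we set }\ \delta=(\mu/m)^{1/12}.$$
The notation $x\lesssim y$ means $x\le C(\log m)^Cy$. The constant $C$ depends only on $K$, except in Theorems 2 and 3, where it may also depend on $\lambda$, $\ell(0)$ and the smoothness parameter $\gamma$. It never depends on $d$ or $N$.

### 3.2 Main Theoretical Results

Let $\mathcal S$ be the set of decreasing vectors $s\in\mathbb R^m$ with $|s|\le1$.

**Theorem 1.** *Let $\mathcal E$ be $(k,\mu)$-incoherent, and let $a\mapsto A(a)$ be a continuous map from a compact metric space into $\mathcal E$. Let $\psi(s,a)$ be continuous, and $Km$-Lipschitz in $s\in\mathcal S$. Define*
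$$\Phi^+(s)=\min_{\operatorname{eig}W=s}\max_a\big[\psi(s,a)-\langle W,X(A(a))\rangle\big],$$
*and let $\Phi^-(s)$ be the same expression with the minimum and maximum exchanged. Let*
$$\Psi(s)=\mathbb E\max_a\big[\psi(s,a)-\langle s,\sigma(A(a))\rangle-\langle\xi(s),A(a)\rangle\big].$$
*Then*
$$\mathbb E\sup_{s\in\mathcal S}\big(\Psi(s)-\Phi^+(s)\big)_++\mathbb E\sup_{s\in\mathcal S}\big(\Phi^-(s)-\Psi(s)\big)_+\lesssim\delta .$$

Appendix A contains the proof. No convexity is assumed.

For a convex–concave problem over a conjugation-invariant set of $W$, the saddle value equals $\min_s\Phi^+(s)$ and is at most every feasible $\Phi^-(s)$. It therefore equals $\min_s\Psi(s)$ up to a mean error $\lesssim\delta$. In Gordon's theorem, $\langle s,\sigma(A)\rangle$ would be a product of two norms and $\xi(s)$ would be Gaussian. Here the full spectra matter.

For the next two theorems we make the following assumption.

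**Assumption A.** The loss $\ell$ is convex and nonnegative, and its conjugate $\ell_*$ is finite exactly on $[-1,0]$. The data are scaled so that $\|G\|_2\le N$, and $\mu=\max(1,\|\frac1N\sum_tA_t^2\|_2)$.

The hinge, smoothed hinge and logistic losses qualify. Our constants depend on the value of $\lambda$ after this scaling.

Put $\xi_\theta(s)=\xi(s)+\frac\theta m(\sum_js_j)I_d$ and
$$J(s)=\frac\lambda2|s|^2+\mathbb E\max_{\alpha\in[-1,0]^N}\Big[-\frac1N\sum_t\ell_*(\alpha_t)-\langle s,\sigma(A_\alpha)\rangle-\langle\xi_\theta(s),A_\alpha\rangle\Big].\tag{2}$$
The function $J$ is convex. Let $s^\sharp$ minimize it over decreasing $s$ with $\operatorname{diag}(s)\in\mathcal W$, and let $\alpha^\sharp$ be the random maximizer in (2) at $s^\sharp$.

**Theorem 2.** *Under Assumption A, $\mathbb E|\Phi-J(s^\sharp)|\lesssim\delta$. If $\ell$ is also $\gamma$-smooth, then every 1-Lipschitz function $\varphi:\mathbb R^N\to\mathbb R$ satisfies*
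$$\mathbb E\,\big|\varphi(\widehat\alpha/\sqrt N)-\mathbb E\varphi(\alpha^\sharp/\sqrt N)\big|\lesssim\sqrt\delta .$$

Appendix B contains the proof. The recovery error $\|\Pi_{PSD}(\widehat M)-\Pi_{PSD}(M_*)\|_F$ is a $1/\lambda$-Lipschitz function of $\widehat\alpha/\sqrt N$, so the theorem determines it up to an additive error $\lesssim\sqrt\delta$.

The theorem also identifies the implicit regularizer. Let $\mathcal K(s)\subset S_d$ be the convex set with support function $\langle s,\sigma(\cdot)\rangle$. By duality, the maximum in (2) equals
$$\min_{M\in\mathcal K(s)}\frac1N\sum_t\ell(\langle M+\xi_\theta(s),A_t\rangle).$$
This is DML on the unprojected data, with a constraint on the spectrum of the metric and a random offset.

When the candidate metrics have small spectral norm, one scalar replaces $s$. Let $\Xi\in S_d$ be the centered Gaussian matrix with $\mathbb E\langle\Xi,A\rangle^2=2\|A\|_F^2/m^2$. For $\rho\ge0$, set
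$$J_0(\rho)=\frac\lambda2\rho^2+\mathbb E\min_{\|M\|_F\le\rho}\frac1N\sum_t\ell(\langle M+\rho\Xi,A_t\rangle).$$

**Theorem 3.** *Suppose Assumption A holds, $\theta=0$ and $\mathcal W=S_m$. Let $\omega=\max_{\alpha\in[-1,0]^N}\|A_\alpha\|_2$. Let $\rho^\sharp$ minimize $J_0$, and let $\alpha^\sharp$ now denote the dual solution of the inner problem at $\rho^\sharp$. Then Theorem 2 holds with $J_0(\rho^\sharp)$ in place of $J(s^\sharp)$, and with $\delta+(\omega^2\mu)^{1/6}$ in place of $\delta$.*

*If $\ell$ is smooth and $\rho^\sharp>0$, the multiplier $\lambda_{\rm eff}=\|A_{\alpha^\sharp}\|_F/\rho^\sharp$ of the norm constraint satisfies $\mathbb E\lambda_{\rm eff}\ge\lambda$.*

Appendix C contains the proof. When $\delta$ and $\omega^2\mu$ are small, DuRP thus behaves like a rescaled solution of the unprojected problem with a Gaussian offset and ridge parameter $\lambda_{\rm eff}$. In this regime, that confirms the regularizing effect suggested by Qian et al. (2015a).

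The last theorem does not use Assumption A. It allows any $\lambda>0$ and any finite convex losses $\ell_t$, which may vary with the triplet. Let $V=\operatorname{span}\{A_t\}$, with orthonormal basis $E_1,\dots,E_k$.

**Theorem 4.** *Let $\theta=0$, $\mathcal W=S_m$, $\mu=\max(1,\|\sum_iE_i^2\|_2)$ and $c=\sqrt{2k}/m$.*

*(i) Suppose $0<\varepsilon<1-c$. Let $\Omega$ be the event that $\|X(A)\|_F\ge(1-c-\varepsilon)\|A\|_F$ for all $A\in V$. Then $\Pr(\Omega^c)\lesssim\delta/\varepsilon$. For all losses and all $\lambda$,*
$$\Big(\mathbb E\big[\|\Pi_{PSD}(\widehat M)-\Pi_{PSD}(M_*)\|_F^2\,1_\Omega\big]\Big)^{1/2}\le\frac{c+C\sqrt{\mu/m}}{(1-c-\varepsilon)^2}\,\|M_*\|_F ,$$
*where $C$ is an absolute constant.*

*(ii) Suppose $m(m+1)/2<k$, and let $\ell_t(z)=\frac12(z-\langle M_0,A_t\rangle)^2$. For Lebesgue almost every $M_0\in V$, almost surely $\|\widehat M-M_*\|_F/\|M_*\|_F\to\infty$ as $\lambda\to0$.*

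Appendix D contains the proof.

## 4 Examples

### 4.1 Data That Satisfy the Hypotheses

The coherence in Theorem 4 increases with $V$. If all $A_t$ are supported on a common pattern with at most $q$ entries per row, the coordinate basis of that pattern gives $\mu\le q$.

For instance, suppose the two difference vectors of each triplet lie together in one of $n$ orthogonal subspaces of dimension $q$. Then $\mu\le q$ and $2k\le nq(q+1)$, however many triplets there are. The data rank can be $nq$, so the bound of Qian et al. (2015a) requires order $nq\log(nq)$ projections for fixed accuracy. Theorem 4 requires order $q\sqrt n$, provided $n$ exceeds a suitable power of $\log m$.

In general, $\|\sum_iE_i^2\|_2$ is at most $\|\sum_tA_t^2\|_2$ divided by the smallest nonzero eigenvalue of $G$. Suppose the eigenvalues of $G$ are of order one and $\|\sum_tA_t^2\|_2=O(1+N/d)$. At $m\asymp\sqrt N$, the coherence condition then holds for $N$ up to $d^2$ divided by a polylogarithmic factor.

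### 4.2 The Coherence Condition Is Needed

Fix a unit vector $e$ and $0<\beta<1/2$. Let $V=\{ev^\top+ve^\top\}$, where $v$ ranges over a subspace of $e^\perp$ of dimension $k=\lfloor2\beta m\rfloor$. These are triplet matrices, since
$$(e+v)(e+v)^\top-(e-v)(e-v)^\top=2(ev^\top+ve^\top).$$
Here $\mu=k/2\sim\beta m$ and $c\to0$.

Choose the unit vector $v$ that minimizes $|R^\top v|$. This minimum tends to $1-\sqrt{2\beta}$ in probability, and $R^\top v$ is independent of $R^\top e$. For $A=(ev^\top+ve^\top)/\sqrt2$,
$$\|X(A)\|_F^2=|R^\top e|^2|R^\top v|^2+\langle R^\top e,R^\top v\rangle^2\to(1-\sqrt{2\beta})^2 .$$
If the error in Theorem 1 tended to zero, Appendix D would give $\|X(A)\|_F\ge1-o(1)$. So the error need not vanish when $\mu/m$ is a positive constant, however small.

### 4.3 A Dense Gaussian Sketch Can Give a Different Answer

Let $V$ consist of the block diagonal matrices with $n^2$ blocks of size $n^2$, and let $m=n^3$. Then $k\le m^2$ and $\mu\le m^{2/3}$. Write $Y_{[b]}$ for the diagonal blocks of $Y$, and $X^*$ for the adjoint of $X$. Consider the convex problem
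$$\min_{\|W\|_F\le1}F(X^*W),\qquad F(Y)=(1-Y_{11})_++\frac1n\sum_b\|Y_{[b]}\|_2 .$$

First replace $X$ by a Gaussian map $\mathcal G$ with the same covariance, and take $W=\mathcal G(e_1e_1^\top)/\|\mathcal G(e_1e_1^\top)\|_F$. The $(1,1)$ entry of $\mathcal G^*W$ tends to 1. Its other entries are distributed as those of $\Xi$, whose blocks have expected norm $O(n/m)$. The optimal value therefore tends to 0.

Now return to $X$. Apply Theorem 1 to the family consisting of $e_1e_1^\top$, with $\psi=1$, and the matrices $A=-\frac1n\bigoplus_bu_bu_b^\top$ for unit vectors $u_b$, with $\psi=0$. The maximum of $\psi-\langle A,Y\rangle$ over this family is at most $F(Y)$.

The first matrix gives $\Psi(s)\ge1-s_1-o(1)$. For the others, take $u_b$ parallel to the $b$-th block of $g_1$. Then $-\mathbb E\langle\xi(s),A\rangle=s_1(1-n^{-2})$, while (3) and (5) below give $\langle s,\sigma(A)\rangle\le\sqrt{1-s_1^2}+o(1)$. Thus
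$$\Psi(s)\ge\max\Big(1-s_1,\ s_1-\sqrt{1-s_1^2}\Big)-o(1)\ge\frac15-o(1).$$
With the actual sketch, the optimal value is at least $1/5-o(1)$ in probability.

## 5 Conclusion

We proved a min–max theorem for the sketch $A\mapsto R^\top AR$ on incoherent data of dimension $O(m^2)$. Under the stated conditions, it determines what DuRP computes and places the recovery threshold of centered DuRP at $\sqrt{2k}$.

We have not optimized the exponent $1/12$. The results are informative only for large $m$, and they do not explain experiments with ten projections and $10^5$ triplets. An exact description when $\mu$ is comparable to $m$ is left open.

## Appendix A. Proof of Theorem 1

We partition $\mathcal E$ into cells of small diameter in spectral norm, and we group the matrices $W$ by their leading eigenvectors. Inside each pair of classes, Gordon's theorem splits the value into a signal term and a noise term. We then evaluate both terms uniformly over the classes.

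### A.1 Tools

Write $Q(A,W)=\langle X(A),W\rangle$. This is the centered quadratic form in $\Gamma$ with matrix $(W\otimes A)/m$. Its gradient is $2A\Gamma W/m$, and
$$\mathbb E\,Q(A,W)Q(\tilde A,\tilde W)=\frac2{m^2}\langle A,\tilde A\rangle\langle W,\tilde W\rangle,\qquad \mathbb E\|X(A)\|_F^2=\Big(1+\frac1m\Big)\|A\|_F^2.\tag{3}$$
Let $H\in S_m$ be centered Gaussian with $\mathbb E\langle H,W\rangle^2=2\|W\|_F^2/m^2$. Then $\mathbb E\|H\|_F\le2$ and $\mathbb E\|H\|_2\le C/\sqrt m$. We take $\Gamma$, $H$ and $\Xi$ independent. Gradients in $H$ and $\Xi$ refer to their underlying standard normal coordinates.

Let $g$ be a standard Gaussian vector. The Hanson–Wright inequality and a union bound give, for any matrices $T_1,\dots,T_n$,
$$\mathbb E\max_{i}|g^\top T_ig-\operatorname{tr}T_i|\le C\Big(\sqrt{\log2n}\,\max_i\|T_i\|_F+\log(2n)\max_i\|T_i\|_2\Big).\tag{4}$$
Applied to a net of the unit sphere of $\mathbb R^m$, this yields
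$$\mathbb E\|X(A)\|_2\le C\big(\|A\|_F/\sqrt m+\|A\|_2\big).\tag{5}$$

Pisier's (1986) inequality states that $\mathbb Ef(F-\mathbb EF)\le\mathbb Ef(\frac\pi2DF(g)g')$. Here $f$ is convex, $F$ is a locally Lipschitz vector function of $g$, and $g'$ is an independent copy of $g$. It implies, for $p\ge2$,
$$\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\||\nabla F|\big\|_{L^p},\tag{6}$$
$$\mathbb E\max_{i\le n}|F_i-\mathbb EF_i|\le C\sqrt{\log2n}\ \mathbb E\max_{i\le n}|\nabla F_i|.\tag{7}$$
We also use $\mathbb E\max_{i\le n}|F_i|\le e\max_i\|F_i\|_{L^p}$ for $p\ge\max(2,\log n)$.

**Lemma 5.** *For $h>0$, the set $\mathcal E$ contains an $h$-net in spectral norm of log-cardinality $\lesssim\mu/h^2$. If $\Gamma_j$ is a standard Gaussian $d\times j$ matrix with $j\le m$, then for $p=2\log m$,*
$$\Big\|\sup_{A\in\mathcal E}\|A\Gamma_j\|_F\Big\|_{L^p}\lesssim\sqrt{j+\mu}.$$

*Proof.* Let $Z$ be a centered Gaussian matrix. The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) bounds the $L^p$ norm of its Schatten $p$-norm by $C\sqrt p$ times the larger Schatten $p$-norm of $(\mathbb EZZ^\top)^{1/2}$ and $(\mathbb EZ^\top Z)^{1/2}$. If both expectations have norm at most $v\ge1$ and trace at most $Km^3$, the bound is $\lesssim\sqrt v$.

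The Gram matrix of the $B_t$ has norm at most 1 and trace at most $k$. Hence $\mathbb E\|\sum_tz_tB_t\|_2\lesssim\sqrt\mu$ for standard normal $z_t$. By the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986), the Euclidean ball has an $h$-net in any seminorm with log-cardinality at most $C(\mathbb E\|z\|/h)^2$. This proves the first claim.

For the second, let $Z$ be the operator $a\mapsto\sum_ta_tB_t\Gamma_j$. Then $\mathbb EZ^\top Z\preceq jI$ and $\mathbb EZZ^\top=I_j\otimes\sum_tB_t^2$, and both have trace at most $jk$. ∎

**Lemma 6.** *Let $A$ and $W$ range over finite families of log-cardinality $\lesssim m^2$, and suppose*
$$\mathbb E\max\big|\langle A\Gamma W,\tilde A\Gamma\tilde W\rangle-\langle A,\tilde A\rangle\langle W,\tilde W\rangle\big|\lesssim\varepsilon^2 .$$
*Let $Q^G$ be the centered Gaussian process with covariance (3). For any fixed array $u$, replacing $Q$ by $Q^G$ changes $\mathbb E\min_W\max_A(u-Q)$ and $\mathbb E\max_A\min_W(u-Q)$ by $\lesssim\varepsilon$.*

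*Proof.* Replace both extrema by log-sum-exp functions at inverse temperature $\beta$. The resulting function $f$ has uniform error $\lesssim m^2/\beta$, and $\sum_{ij}|\partial_{ij}f|\le4\beta$.

For symmetric $T$, Gaussian integration by parts gives $\mathbb E(g^\top Tg-\operatorname{tr}T)F(g)=\mathbb E\langle Tg,\nabla F(g)\rangle$. Take $Q^G$ independent of $Q$, and index pairs by $i=(A,W)$ and $j=(\tilde A,\tilde W)$. Then
$$\frac{d}{dx}\mathbb Ef\big(u-\sqrt x\,Q-\sqrt{1-x}\,Q^G\big)=\frac1{m^2}\sum_{ij}\mathbb E\Big[\partial_{ij}f\cdot\big(\langle A\Gamma W,\tilde A\Gamma\tilde W\rangle-\langle A,\tilde A\rangle\langle W,\tilde W\rangle\big)\Big].$$
The total error is $\lesssim m^2/\beta+\beta\varepsilon^2/m^2$. Take $\beta=m^2/\varepsilon$. ∎

We use Gordon's theorem in the following form (Gordon, 1985; Thrampoulidis et al., 2015). Let $A$ and $W$ range over finite families in the Frobenius unit balls, and put $Q^0=\|A\|_F\langle H,W\rangle+\|W\|_F\langle\Xi,A\rangle$. Then
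$$\begin{aligned}\mathbb E\min_W\max_A(u-Q^G)&\ge\mathbb E\min_W\max_A(u-Q^0)-2/m,\\ \mathbb E\max_A\min_W(u-Q^G)&\le\mathbb E\max_A\min_W(u-Q^0)+2/m.\end{aligned}\tag{8}$$
The term $2/m$ accounts for the extra scalar Gaussian in Gordon's comparison. The second line follows from the first by changing signs and exchanging the variables.

### A.2 The Decomposition

**Discretization.** Round $s$ and $A(a)$ to Euclidean $m^{-10}$-nets of $\mathcal S$ and $\mathcal E$. Replace $\psi$ by its supremum over all $a$ rounded to the same matrix. The maximizing variable is now a matrix $A$ in a subset of $\mathcal E$ of log-cardinality $\lesssim m^2$.

Build a finite family of orthogonal matrices $O=(o_1,\dots,o_m)$ recursively. Given $o_1,\dots,o_{j-1}$, choose $o_j$ from an $m^{-10}$-net of the unit sphere in their orthogonal complement. The first $j$ columns then range over a set of log-cardinality $\lesssim jm$. Successive planar rotations show that every orthogonal matrix is within $m^{-9}$ of this family in spectral norm. We restrict the eigenbasis of $W$ to the family.

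By (3), the operator norm of $X$ on the span of $\mathcal E$ has second moment at most $2k$, and $\sigma$ is 2-Lipschitz. These roundings therefore change $\Phi^\pm$ and $\Psi$ by $O(1/m)$ in expected supremum norm.

From now on, $x\approx y$ means that $\mathbb E\max|x-y|\lesssim\delta$, where the maximum is over all free indices.

**Blocks of $W$.** Choose $L\ge1$ with $4^L\le\delta^2m<4^{L+1}$. Order the entries of $s$ by decreasing absolute value, so that $|s_{(j)}|\le j^{-1/2}$, and write $W=\sum_js_{(j)}o_jo_j^\top$.

For $b<L$, let $W_b$ be the part with $4^b\le j<4^{b+1}$. Let $W_L$ be the part with $j\ge4^L$. Then $\|W_b\|_2\le2^{-b}$ for all $b\le L$. The number $\rho=\|W_L\|_F$ depends only on $s$. We call $w=(o_j)_{j<4^L}$ the *frame* of $O$.

**Cells of $\mathcal E$.** For $b<L$, let $C_b$ be a point nearest to $A$ in a $\delta2^{-b}$-net from Lemma 5.

Put $h=\delta^3/\sqrt m$, so that $h2^{-L}\le2\delta^2/m$. Let $P$ be a point nearest to $A$ in a $\delta h$-net. Let $\Pi$ be the spectral projector of $P$ onto eigenvalues of modulus greater than $h$. Its rank is at most $h^{-2}$. Define
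$$C_L=\Pi P,\qquad A'=\Pi^\perp A\Pi^\perp,\qquad A''=A-C_L-A'.$$
Since $A''=(A-P)-\Pi^\perp(A-P)\Pi^\perp$, we have
$$\|A'\|_F\le1,\qquad\|A'\|_2\le2h,\qquad\|A''\|_F\le2\delta,\qquad\|A''\|_2\le2\delta h.$$
Moreover, $\|A-C_b\|_2\le2\delta2^{-b}$ for every $b\le L$.

Round $\|A'\|_F$ down to a multiple $\nu$ of $\delta$. A *cell* $\mathcal C$ consists of the matrices $A$ that share the tuple $(C_0,\dots,C_{L-1},P,\nu)$. Since $\mu=\delta^{12}m$, Lemma 5 gives
$$\log(\text{cardinality of the net at level }b)\lesssim\delta^2m4^b,\qquad0\le b\le L.\tag{9}$$
At level $L$, the computation is $\mu/(\delta h)^2=\delta^4m^2$.

**Two estimates.** Inequality (4) gives
$$\mathbb E\max|Q(A'',W_L)|\lesssim\delta+m\delta h2^{-L}\lesssim\delta.\tag{10}$$
The quadratic form $\langle A'\Gamma W_L,\tilde A'\Gamma\tilde W_L\rangle$ has a matrix of Frobenius norm at most $2h2^{-L}$ and spectral norm at most $(2h2^{-L})^2$. So (4) also gives
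$$\mathbb E\max\big|\langle A'\Gamma W_L,\tilde A'\Gamma\tilde W_L\rangle-\langle A',\tilde A'\rangle\langle W_L,\tilde W_L\rangle\big|\lesssim\delta^2.\tag{11}$$
The same bound holds if the $W_L$ are replaced by any family of log-cardinality $\lesssim m^2$ with Frobenius norms at most 1 and spectral norms at most $2^{-L}$.

### A.3 Comparison Inside a Cell

Fix $(s,w,\mathcal C)$. The set of these triples has log-cardinality $\lesssim\delta^2m^2$. By (10), we may use the payoff
$$\psi(s,A)-\sum_{b<L}Q(A,W_b)-Q(C_L,W_L)-Q(A',W_L).$$
Let $U^+$ and $U^-$ be its min–max and max–min, over $O$ with frame $w$ and over $A\in\mathcal C$.

Let $\mathcal F$ be the $\sigma$-field generated by $\Pi\Gamma$ and by the vectors $\Gamma o_j$ with $j<4^L$. All terms of the payoff except the last are $\mathcal F$-measurable. The last depends only on the restriction of $\Pi^\perp\Gamma$ to $w^\perp$, which is independent of $\mathcal F$.

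Replace the last term by $\nu\langle H,W_L\rangle+\rho\langle\Xi,A'\rangle$. The variables $O$ and $A$ then separate, and both orders of optimization give
$$U^0=\max_{A\in\mathcal C}\big[\psi(s,A)-\operatorname{Noise}(s,w,A)\big]-\operatorname{Sig}(s,w,\mathcal C).$$
Here
$$\operatorname{Noise}=\sum_{b<L}Q(A-C_b,W_b)+\rho\langle\Xi,A'\rangle,\qquad\operatorname{Sig}=\max_{O\text{ with frame }w}\ \sum_{b\le L}\langle Y_b,W_b\rangle,$$
with $Y_b=X(C_b)$ for $b<L$ and $Y_L=X(C_L)+\nu H$.

Conditionally on $\mathcal F$, apply Lemma 6 using (11), and then apply (8). Replacing $\|A'\|_F$ by $\nu$ costs at most $\delta\,\mathbb E\|H\|_F$. We obtain
$$\mathbb E[U^0-U^+\mid\mathcal F]\lesssim\delta,\qquad\mathbb E[U^--U^0\mid\mathcal F]\lesssim\delta .$$

It remains to control the fluctuations. Given $\mathcal F$, the gradients of $U^\pm$ have norm at most $2\Theta/m$, where $\Theta=\max\|A'\Gamma W_L\|_F$ over the same $A$ and $O$. The variable $\Theta$ is independent of $\mathcal F$, has mean $\lesssim1$ by (11), and is $4\delta^2/m$-Lipschitz. Hence $\|\Theta\|_{L^p}\lesssim1$ for $p\lesssim\delta^2m^2$. The function $U^0$ is $2/m$-Lipschitz in the coordinates of $(H,\Xi)$.

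By (6), each of $U^+$, $U^-$ and $U^0$ is within $\lesssim\sqrt p/m\lesssim\delta$ of its conditional mean in $L^p$. Taking $p$ to be the log-cardinality of the set of triples gives
$$\mathbb E\max_{s,w,\mathcal C}(U^0-U^+)_++\mathbb E\max_{s,w,\mathcal C}(U^--U^0)_+\lesssim\delta.\tag{12}$$

### A.4 The Signal

We prove that, uniformly over $s$, $\mathcal C$ and $A\in\mathcal C$,
$$\max_w\operatorname{Sig}(s,w,\mathcal C)\approx\langle s,\sigma(A)\rangle.\tag{13}$$

**Concentration at one scale.** Let $\Lambda=\sup_{A\in\mathcal E}\|A\Gamma\|_F$. Lemma 5 gives $\mathbb E\Lambda\lesssim\sqrt m$. We have $\|C_b\Gamma\|_F\le\Lambda$ for every $b\le L$.

Let $f$ be $2^{-b}$-Lipschitz in the nuclear norm. The gradient of $f(Y_b)$ in $(\Gamma,H)$ has norm at most $C2^{-b}(\Lambda/m+m^{-1/2})$. The same holds for $f(Y_{b+1}-Y_b)$ when $b<L$. By (7) and (9),
$$f(Y_b)\approx\mathbb Ef(Y_b),\qquad f(Y_{b+1}-Y_b)\approx\mathbb Ef(Y_{b+1}-Y_b).\tag{14}$$
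This is uniform over all cells and over any fixed collection of $m+1$ such functions.

Taking $f=2^{-b}\|\cdot\|_F$ shows that $\mathbb E\max\|Y_b\|_F\lesssim\sqrt m$. The maximum over our finite family of $O$ in (13) may therefore be replaced by the maximum over all orthogonal matrices.

**One matrix represents all scales.** For $b<L$, put $\Delta_b=Y_{b+1}-Y_b$. Let $\varepsilon_b$ be $2^{-b}$ times the sum of its $4^b$ largest singular values. By (5),
$$\mathbb E\varepsilon_b\le2^b\,\mathbb E\|\Delta_b\|_2\le C2^b\big(m^{-1/2}+\delta2^{-b}\big)\le C\delta .$$
Let $\varepsilon$ be the maximum of $\varepsilon_b$ over all cells and all $b$. By (14), $\mathbb E\varepsilon\lesssim\delta$.

Split $\Delta_b=\Delta_b'+\Delta_b''$, where $\Delta_b'$ keeps the $4^b$ eigenvalues of largest modulus. Then $\|\Delta_b'\|_*\le\varepsilon2^b$ and $\|\Delta_b''\|_2\le\varepsilon2^{-b}$. Set $Y=Y_L-\sum_{b<L}\Delta_b'$, so that
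$$Y_b-Y=\sum_{j<b}\Delta_j'-\sum_{b\le j<L}\Delta_j''.$$
Suppose $\|B\|_2\le2^{-b}$ and, if $b<L$, also $\|B\|_*\le4\cdot2^b$. Summing the two geometric series gives
$$|\langle Y_b-Y,B\rangle|\le9\varepsilon.\tag{15}$$
The blocks $W_b$ satisfy these conditions. Since $L\le\log m$, we conclude that $\max_w\operatorname{Sig}\approx\langle s,\operatorname{eig}Y\rangle$.

**Evaluation by layers.** Let $[s]_x$ denote $s$ with its entries clipped to $[-x,x]$. Define
$$s^b=[s]_{2^{-b}}-[s]_{2^{-b-1}}\quad(b<L),\qquad s^L=[s]_{2^{-L}}.$$
These vectors are decreasing and sum to $s$. They satisfy $\|s^b\|_\infty\le2^{-b}$, and $\|s^b\|_1\le2^{b+1}$ for $b<L$. Applying (15) to all matrices with spectrum $s^b$ gives
$$\langle s,\operatorname{eig}Y\rangle=\sum_b\langle s^b,\operatorname{eig}Y\rangle\approx\sum_b\langle s^b,\operatorname{eig}Y_b\rangle .$$
Each $s^b$ is a convex combination of the $m+1$ vectors $2^{-b}(1,\dots,1,-1,\dots,-1)$. For such a vector $v$, the function $\langle v,\operatorname{eig}(\cdot)\rangle$ is $2^{-b}$-Lipschitz in the nuclear norm. By (14), each summand may be replaced by its mean, uniformly in $s$.

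For $b<L$, Weyl's inequality and (5) give
$$\big|\mathbb E\langle s^b,\operatorname{eig}Y_b\rangle-\langle s^b,\sigma(A)\rangle\big|\le2^{b+1}\,\mathbb E\|X(A-C_b)\|_2\le C\delta .$$

For $b=L$, write $X(A)=X(C_L)+X(A')+X(A'')$. The last term has expected Frobenius norm $O(\delta)$, and the first two are independent. Condition on $X(C_L)$. Apply Lemma 6 and (11) to the single matrix $A'$ and an $m^{-10}$-net of the matrices with spectrum $s^L$. This replaces $X(A')$ by $\|A'\|_FH$, which we then replace by $\nu H$. Hence
$$\big|\mathbb E\langle s^L,\operatorname{eig}Y_L\rangle-\langle s^L,\sigma(A)\rangle\big|\lesssim\delta .$$
Summing over $b$ proves (13).

### A.5 The Noise

Define
$$Z(s,w)=\max_A\big[\psi(s,A)-\langle s,\sigma(A)\rangle-\operatorname{Noise}(s,w,A)\big],$$
where the maximum runs over all cells. We prove that
$$Z(s,w)\approx\Psi(s).\tag{16}$$

**The mean.** Fix $s$ and $O$. The processes $Q(\cdot,W)$ and $\langle\xi(s),\cdot\rangle$ have the same law. Inequality (14) with $f=\langle\cdot,W_b\rangle$ gives $\mathbb E\max_A|Q(C_b,W_b)|\lesssim\delta$ for each $b\le L$.

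After removing these terms and the term in (10), the process $Q(A,W)$ becomes
$$\sum_{b<L}Q(A-C_b,W_b)+Q(A',W_L).$$
The last term is independent of the others. Lemma 6 and (11), applied with the single matrix $W_L$, replace it by $\rho\langle\Xi,A'\rangle$. Thus $|\mathbb EZ(s,w)-\Psi(s)|\lesssim\delta$.

**The fluctuations.** Let $Z_b$ be the conditional mean of $Z$ given the vectors $\Gamma o_j$ with $j<4^b$. In particular $Z_0=\mathbb EZ$. The function $Z$ is $\sqrt2/m$-Lipschitz in the coordinates of $\Xi$, and the pairs $(s,w)$ have log-cardinality $\lesssim\delta^2m^2$. So (6) gives $Z\approx Z_L$.

For a fixed frame, the vectors $\Gamma o_j$ are independent standard Gaussians. Consequently the random variable $Z_{b+1}-Z_b$ depends on $(s,w)$ only through $s$ and $(o_j)_{j<4^{b+1}}$. These indices have log-cardinality $p\lesssim m4^b$.

Let $\Gamma^b$ have the columns $\Gamma o_j$ with $4^b\le j<4^{b+1}$. The gradient of $Z$ in $\Gamma^b$ has norm at most $2^{1-b}\Theta_b/m$, where
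$$\Theta_b=\max_A\|(A-C_b)\Gamma^b\|_F .$$
Since $A-C_b\in2\mathcal E$, Lemma 5 gives $\mathbb E\Theta_b\lesssim\sqrt{4^b+\mu}$. Also, $\Theta_b$ is $\delta2^{-b}$-Lipschitz. Jensen's inequality and two applications of (6) yield
$$\|Z_{b+1}-Z_b\|_{L^p}\lesssim\frac{\sqrt p\,2^{-b}}m\Big(\sqrt{4^b+\mu}+\sqrt p\,\delta2^{-b}\Big)\lesssim\sqrt{\frac{4^b+\mu}m}+\delta\lesssim\delta .$$
Hence $Z_{b+1}\approx Z_b$. Summing over $b<L$ proves (16).

### A.6 Completing the Proof

Partitioning the two optimizations gives the first inequality in each line below. The second follows from (12), and the third from (13). Each holds up to an error whose maximum over $s$ has mean $\lesssim\delta$:
$$\Phi^+(s)\ \ge\ \min_w\max_{\mathcal C}U^+\ \ge\ \min_w\max_{\mathcal C}U^0\ \ge\ \min_wZ(s,w),$$
$$\Phi^-(s)\ \le\ \max_{\mathcal C}\min_wU^-\ \le\ \max_{\mathcal C}\min_wU^0\ \le\ \max_wZ(s,w).$$
In the last step of the first line, we bound $\operatorname{Sig}$ by its maximum over $w$. In the last step of the second, we choose for each cell a frame attaining that maximum. Theorem 1 now follows from (16). ∎

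## Appendix B. Proof of Theorem 2

Take $B_t=-A_t/\sqrt N$ and $a=\alpha/\sqrt N$. By Assumption A, the resulting set $\mathcal E$ is $(k,\mu)$-incoherent and contains every $A_\alpha$. Problem (1) is a convex–concave saddle problem with payoff $\psi(\operatorname{eig}W,a)-Q(A_\alpha,W)$, where
$$\psi(s,a)=\frac\lambda2|s|^2-\frac1N\sum_t\ell_*(\alpha_t)-\frac\theta m\Big(\sum_js_j\Big)\operatorname{tr}A_\alpha .$$

Comparison with zero shows that the minimizers of (1) and (2) have norm at most $D=\max(1,\sqrt{2\ell(0)/\lambda})$. Each $A_t$ has rank at most two, so $|\operatorname{tr}A_\alpha|\le\sqrt{2\operatorname{tr}G/N}\le\sqrt{2k}$. Thus $\psi$ is $O(m)$-Lipschitz in $s$ for $|s|\le D$, and Theorem 1 applies after rescaling by $D$.

The value $\Phi$ is the minimum of $\Phi^+(s)$ over feasible $s$, and $\Phi\le\Phi^-(s^\sharp)$ by strong duality. This proves the first claim.

Now let $\ell$ be $\gamma$-smooth. The objective inside (2) is $1/\gamma$-strongly concave in $a$. Its maximizer $a^\sharp$ is therefore a $\gamma$-Lipschitz function of the vector $(\langle\xi(s^\sharp),B_t\rangle)_t$. Taking the $g_j$ to be the columns of $\Gamma$, the gradient of $\varphi(a^\sharp)$ has norm at most $2\gamma D\Lambda/m$. Put $e(a)=|\varphi(a)-\mathbb E\varphi(a^\sharp)|$. By (6) and Lemma 5, $\mathbb Ee(a^\sharp)\lesssim m^{-1/2}$.

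Apply Theorem 1 at $s^\sharp$ with $\psi+\eta e$ in place of $\psi$, where $\eta>0$. Evaluating at $\widehat a=\widehat\alpha/\sqrt N$ shows that the new $\Phi^-$ is at least $\Phi+\eta e(\widehat a)$. By strong concavity, the new $\Psi$ is at most
$$J(s^\sharp)+\mathbb E\max_a\Big[\eta e(a)-\frac{|a-a^\sharp|^2}{2\gamma}\Big]\le J(s^\sharp)+\eta\,\mathbb Ee(a^\sharp)+\frac{\gamma\eta^2}2 .$$
Together with the first claim, this gives $\mathbb Ee(\widehat a)\lesssim m^{-1/2}+\eta+\delta/\eta$. Take $\eta=\sqrt\delta$. ∎

## Appendix C. Proof of Theorem 3

We first show that
$$(1-3/m)\|A\|_F^2\le|\sigma(A)|^2\le(1+1/m)\|A\|_F^2.\tag{17}$$
Almost everywhere, the $j$-th eigenvalue of $X(A)$ has gradient $2A\Gamma v_jv_j^\top/m$, where $(v_j)$ is an orthonormal eigenbasis. By the Gaussian Poincaré inequality, the variances of the eigenvalues sum to at most $4\,\mathbb E\|A\Gamma\|_F^2/m^2=4\|A\|_F^2/m$. With (3), this proves (17).

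Put $\omega'=\omega+m^{-1/2}$, $\zeta=(\omega'\sqrt\mu)^{1/3}$ and $\tau=\omega'/\zeta$. Then $\zeta\le\delta+(\omega^2\mu)^{1/6}$ and $\tau^2\mu=\zeta^4$. We may assume $\zeta\le1$, since the quantities being estimated are bounded. By (5), $\|\sigma(A_\alpha)\|_\infty\le C\omega'$.

**Gaussian noise.** Suppose $|s|\le D$ and $\|s\|_\infty\le C\tau$. Let $T_j$ be the operator $a\mapsto\sum_ta_tB_tg_j$, and put $Z_j=s_j^2T_j^\top T_j$. These matrices are supported on a common $k$-dimensional space. We have $\|\sum_j\mathbb EZ_j\|_2\le D^2$, and Lemma 5 gives $\mathbb E\max_j\|Z_j\|_2\lesssim\zeta^4$.

Let $x=\mathbb E\|\sum_j(Z_j-\mathbb EZ_j)\|_2$. As in Rudelson (1999), symmetrization and the Khintchine inequality give
$$x\lesssim\mathbb E\Big\|\sum_jZ_j^2\Big\|_2^{1/2}\lesssim\zeta^2\sqrt{x+D^2},$$
so $x\lesssim\zeta^2$. This is the hypothesis of Lemma 6 for $W=\operatorname{diag}(s)$ and a fine net of $\mathcal E$. Inside any expected maximum over $\mathcal E$, we may therefore replace $\xi(s)$ by $|s|\Xi$ at cost $\lesssim\zeta$.

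**Lower bound.** By duality, the inner problem in $J_0(\rho)$ equals
$$\max_\alpha\Big[-\frac1N\sum_t\ell_*(\alpha_t)-\rho\|A_\alpha\|_F-\rho\langle\Xi,A_\alpha\rangle\Big].\tag{18}$$
Split $s^\sharp=s'+s''$, where $s'$ keeps the entries of modulus greater than $\tau$. Since $\|s'\|_1\le D^2/\tau$, (17) gives
$$\langle s^\sharp,\sigma(A_\alpha)\rangle\le|s''|\,\|A_\alpha\|_F+C\zeta .$$
By Jensen's inequality, deleting $\xi(s')$ does not increase the expected maximum. Replacing $\xi(s'')$ by $|s''|\Xi$ then shows that $J_0(\rho^\sharp)-J(s^\sharp)\lesssim\zeta$. By Theorem 2, $\mathbb E(J_0(\rho^\sharp)-\Phi)_+\lesssim\delta+\zeta$.

**Upper bound.** Let $\rho=\rho^\sharp\le D$, and set
$$s(a)=\frac{\rho\,\sigma(A_\alpha)}{\max(|\sigma(A_\alpha)|,\zeta)} .$$
Then $|s(a)|\le\rho$, $\|s(a)\|_\infty\le C\tau$, and $\langle s(a),\sigma(A_\alpha)\rangle\ge\rho\|A_\alpha\|_F-C\zeta$.

For $\eta\ge0$, and with $e$ defined as in Appendix B, apply Theorem 1 to
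$$\psi(s,a)=\frac\lambda2\rho^2-\frac1N\sum_t\ell_*(\alpha_t)+\eta e(a)-2|s-s(a)| .$$
We have $\Phi+\eta e(\widehat a)\le\Phi^-(s(\widehat a))$. Because $|\sigma(A_\alpha)|\le2$,
$$-2|s-s(a)|-\langle s,\sigma(A_\alpha)\rangle\le-\rho\|A_\alpha\|_F+C\zeta .$$
For every $s$ in the range of $s(\cdot)$, we may replace $\xi(s)$ by $|s|\Xi$. By Jensen's inequality, replacing this by $\rho\Xi$ can only increase the expected maximum.

Thus $\Phi+\eta e(\widehat a)$ is at most $J_0(\rho)$, computed with $\eta e$ added inside (18), up to an error of mean $\lesssim\delta+\zeta$. The case $\eta=0$ gives the value. For smooth $\ell$, the objective in (18) is strongly concave, and $a^\sharp$ is $O(1/m)$-Lipschitz in the coordinates of $\Xi$. The last paragraph of Appendix B then applies with $\eta=\sqrt{\delta+\zeta}$.

Finally, let $\ell$ be smooth and $\rho^\sharp>0$. Differentiating $J_0$ through (18) gives
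$$\lambda\rho^\sharp=\mathbb E\|A_{\alpha^\sharp}\|_F+\mathbb E\langle\Xi,A_{\alpha^\sharp}\rangle .$$
The matrix $-\rho^\sharp A_{\alpha^\sharp}$ is the gradient of a convex function of $\Xi$. Monotonicity of that gradient and $\mathbb E\Xi=0$ show that the last expectation is nonpositive. Hence $\mathbb E\lambda_{\rm eff}\ge\lambda$. ∎

## Appendix D. Proof of Theorem 4

**The event $\Omega$.** The unit ball of $V$ is $(k,\mu)$-incoherent. Apply Theorem 1 on its unit sphere, with $s(A)=\sigma(A)/|\sigma(A)|$ and $\psi(s,A)=-2|s-s(A)|$.

Let $P_V$ be the orthogonal projection onto $V$. By (3), $\mathbb E\|P_V\xi(s)\|_F\le c$. Together with (17), this gives $\Psi(s)\le-1+3/m+c$ for every $s$. Every unit $A\in V$ satisfies $-\|X(A)\|_F\le\Phi^-(s(A))$. Therefore
$$\mathbb E\Big(1-c-\min_{A\in V,\ \|A\|_F=1}\|X(A)\|_F\Big)_+\lesssim\delta,$$
and Markov's inequality bounds $\Pr(\Omega^c)$.

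**Recovery.** Let $\mathcal T=P_VX^*X$, acting on $V$, and let $\alpha_*$ be a dual solution of the unprojected problem. The optimality conditions are
$$\widehat\alpha_t\in\partial\ell_t(\langle\mathcal T\widehat M,A_t\rangle),\qquad\alpha_{*t}\in\partial\ell_t(\langle M_*,A_t\rangle).$$
Monotonicity of subgradients gives $\langle\mathcal T\widehat M-M_*,\widehat M-M_*\rangle\le0$. On $\Omega$, it follows that
$$(1-c-\varepsilon)^2\|\widehat M-M_*\|_F\le\|(\mathcal T-I)M_*\|_F.\tag{19}$$

Let $M,E\in V$ be unit matrices, and let $g_j$ be the columns of $\Gamma$. The mean of $\langle X(E),X(M)\rangle$ is $(1+1/m)\langle E,M\rangle$. The off-diagonal entries contribute
$$\frac1{m^2}\sum_{i\ne j}u(g_i,g_j),\qquad u(g,g')=(g^\top Eg')(g^\top Mg').$$
Wick's formula gives
$$\operatorname{Var}(\mathbb E[u\mid g])\le2\|EM\|_F^2,\qquad\mathbb Eu^2\le1+6\|EM\|_F^2+2\langle E,M\rangle^2 .$$
By the variance formula for U-statistics, this contribution has variance at most $8\|EM\|_F^2/m+2\,\mathbb Eu^2/m^2$. The diagonal entries contribute $m^{-2}$ times a sum of $m$ independent terms of bounded variance.

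Sum over $E=E_1,\dots,E_k$, using $\sum_i\|E_iM\|_F^2\le\mu$ and $k\le m^2$. The triangle inequality in $L^2$ yields
$$\big(\mathbb E\|(\mathcal T-I)M\|_F^2\big)^{1/2}\le c+C\sqrt{\mu/m}.$$
Since $\Pi_{PSD}$ is nonexpansive, (19) proves (i).

**Below the threshold.** Let $\Sigma=\frac1N\sum_t\langle A_t,\cdot\rangle A_t$, which is invertible on $V$. For the squared losses in (ii), the optimality conditions read
$$(I+\lambda\Sigma^{-1})M_*=M_0,\qquad(\mathcal T+\lambda\Sigma^{-1})\widehat M=M_0 .$$
Thus $M_*\to M_0$ as $\lambda\to0$. If $\widehat M$ stays bounded along some sequence $\lambda\to0$, then $M_0$ lies in the range of $\mathcal T$. That range has dimension at most $m(m+1)/2<k$. By Fubini's theorem, for almost every $M_0$ this event has probability zero. ∎

## References

A. S. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

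A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*, 2025.

A. S. Bandeira and A. Maillard. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787, 2023.

D. Bosch. A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278, 2026.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv preprint, 2005.

G. Chechik, V. Sharma, U. Shalit and S. Bengio. Large scale online learning of image similarity through ranking. *JMLR*, 2010.

S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.

R. Ghane, V. Malik and B. Hassibi. A convex Gaussian min–max theorem for matrix variables. arXiv:2612.44434, 2026.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

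A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel. Implicit regularization of random feature models. *ICML*, 2020.

F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.

J. Lacotte and M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: sharp analysis and lower bounds. arXiv:2012.07054, 2020.

F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.

T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

I. Nourdin, G. Peccati and F. Viens. Comparison inequalities on Wiener space. *Stochastic Process. Appl.*, 2014.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.

E. Palias and A. Kabán. Compressive Mahalanobis metric learning adapts to intrinsic dimension. arXiv:2309.05751, 2023.

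G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

Q. Qian, R. Jin, L. Zhang and S. Zhu. Towards making high dimensional distance metric learning practical. arXiv:1509.04355, 2015a.

Q. Qian, R. Jin, S. Zhu and Y. Lin. Fine-grained visual categorization via multi-stage metric learning. *CVPR*, 2015b.

M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv preprint, 2013.

C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

K. Q. Weinberger and L. K. Saul. Distance metric learning for large margin nearest neighbor classification. *JMLR*, 2009.

G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv:2512.03325, 2025.

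L. Zhang, M. Mahdavi, R. Jin, T. Yang and S. Zhu. Recovering the optimal solution by dual random projection. *COLT*, 2013.
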